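# A Short Proof of the Uniqueness Theorem in the Equation Approach to Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**I. Introduction.** The equation approach to the problem

$$(1)\qquad \begin{cases} \text{minimize} & f(x) \\ \text{subject to} & g_i(x) = 0, \quad i = 1, \ldots, p, \\ & g_i(x) \leqslant 0, \quad i = p+1, \ldots, m, \end{cases}$$

inserts a Lagrange multiplier function $u(x)$ into the gradient of the augmented Lagrangian $L$ and solves

$$(2)\qquad \nabla_x L(x,u(x),C)=0 .$$

Multiplier functions go back to Fletcher [6], and Tapia [13] used such an equation for equality constraints. Nguyen Dinh Hoa [10] treated inequality constraints and arbitrary multiplier functions.

The main theorem of [10], Theorem 3.1, concerns a problem with regular constraints and a compact set $S$ containing exactly one critical point $x^*$. If second order sufficiency and strict complementarity hold at $x^*$, then for all large $C$ the only solution of (2) in $S$ is $x^*$. Here $u$ has to be bounded on $S$. The proof in [10] uses this tacitly, and we show by an example that it cannot be omitted.

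The difficulty lies in the products $C_kg_i(x^k)$, which are indeterminate along a sequence of solutions with $C_k\to\infty$. Before it can use the second order condition, the proof in [10] establishes four facts by separate arguments:

(a) the limit of $x^k$ is feasible;

(b) the shifted multipliers converge;

(c) the constraints that enter (2) are eventually the active ones;

(d) the quotients $C_kg_i(x^k)/\|x^k-x^*\|$ converge for the active constraints.

We know of no other published proof for arbitrary multiplier functions. André and Silva [1] and Andreani, Fukuda and Silva [2] study equation (2) for explicit functions of the Glad–Polak type [7]. A second proof can be assembled from estimates of the form $\|x-x^*\|\leqslant \mathrm{const}\,\|u-u^*\|/C$, where $u^*$ is the multiplier at $x^*$. These come from the implicit function theorem (Bertsekas [3]) or from primal-dual error bounds (see [5], [8], [9]). They are local, so that route needs a compactness argument such as (a) and (b) in addition to the proof of the estimate.

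Our proof removes the indeterminate products at the start. Once the set of constraints entering (2) is fixed, the shifted multiplier is the value at $x^k$ of one smooth function that does not depend on $C_k$. Equation (2) becomes a pair of equations in which the penalty constant occurs only as a factor $1/C_k$. The limit of this pair identifies $x^*$, and its difference quotient contradicts the second order condition. No implicit function theorem, error bound or lemma from [10] is needed.

The smooth function is the least squares multiplier of Fletcher [6], which Conn, Gould and Toint [4] also use as a tool in convergence analysis. Arguing by contradiction with a normalized direction, and fixing an index set along a subsequence, are classical devices that occur in [10] as well. Our contribution is to make the elimination first, so that one identity replaces the four arguments.

Section II fixes the notation and Section III contains the whole proof. The other two sections are supplements. In Section IV the same argument gives an error bound without strict complementarity, under second order sufficiency on the critical cone. Section V treats the special multiplier functions of [10] for mixed constraints.

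**II. The Lagrange multiplier function.** The setting is that of [10]. The functions $f,g_1,\ldots,g_m$ are of class $C^2$ on $R^n$. For an index set $J$, the symbols $g_J$ and $u_J$ denote subvectors, and $\nabla g_J$ is the matrix with columns $\nabla g_i$, $i\in J$. Terms indexed by an empty set are omitted. Let

$$I(x)=\{1,\ldots,p\}\cup\{i>p \mid g_i(x)\geqslant 0\}.$$

Throughout we assume the *regularity condition*: for every $x$,

$$(3)\qquad \text{the vectors } \nabla g_i(x),\ i\in I(x), \text{ are linearly independent.}$$

A point $x^*$ is *critical* if some $u^*\in R^m$ satisfies

$$(4)\qquad \nabla f(x^*)+\nabla g(x^*)u^*=0,$$

$$(5)\qquad g_i(x^*)=0\quad (i\leqslant p),\qquad g_i(x^*)\leqslant 0,\quad u_i^*\geqslant 0,\quad u_i^*g_i(x^*)=0\quad (i>p).$$

By (3) the multiplier $u^*$ is unique. *Strict complementarity* means that $u_i^*>0$ for every $i>p$ in $I(x^*)$. Put

$$H=\nabla^2f(x^*)+\sum_{i=1}^m u_i^*\nabla^2g_i(x^*).$$

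The critical point is a *nonsingular local solution* if

$$(6)\qquad d^THd>0\quad\text{whenever } d\neq0 \text{ and } \nabla g_{I(x^*)}(x^*)^Td=0 .$$

DEFINITION 2.1 ([10]). A *Lagrange multiplier function* is a map $u:R^n\to R^m$ which, for each critical point $x^*$, is of class $C^1$ near $x^*$ and takes the value $u^*$ there.

For $C>0$, Rockafellar's augmented Lagrangian [12] is

$$L(x,u,C)=f(x)+\sum_{i\leqslant p}\Big[u_ig_i(x)+\frac C2g_i(x)^2\Big]+\frac1{2C}\sum_{i>p}\big[(u_i+Cg_i(x))_+^2-u_i^2\big],$$

where $s_+=\max\{s,0\}$. Write $W(x,C)$ for the left side of (2), in which $u(x)$ is inserted after differentiation. With

$$(7)\qquad J(x,C)=\{1,\ldots,p\}\cup\{i>p\mid u_i(x)+Cg_i(x)>0\}$$

we have

$$(8)\qquad W(x,C)=\nabla f(x)+\nabla g_J(x)\big(u_J(x)+Cg_J(x)\big),\qquad J=J(x,C).$$

Every critical point $x^*$ solves (2) for every $C>0$. Indeed, for $J=J(x^*,C)$ condition (5) gives $g_J(x^*)=0$ and $u_i^*=0$ for $i\notin J$. Thus (8) reduces to the left side of (4).

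**III. Uniqueness of the solution in a compact set.**

THEOREM 3.1. *Let (3) hold, let $S$ be compact, and let $u$ be a Lagrange multiplier function bounded on $S$. Suppose that $S$ contains exactly one critical point $x^*$, and that (6) and strict complementarity hold at $x^*$. Then there is $C_S>0$ such that, for every $C\geqslant C_S$, the only solution of (2) in $S$ is $x^*$.*

Proof. We know that $x^*$ is a solution. If the theorem fails, there are $C_k\to\infty$ and $x^k\in S$ with $W(x^k,C_k)=0$ and $t_k=\|x^k-x^*\|>0$. Pass to a subsequence along which

$$x^k\to\bar x\in S,\qquad (x^k-x^*)/t_k\to d,\qquad J(x^k,C_k)=J \text{ is constant.}$$

Since $u(x^k)/C_k\to0$, definition (7) gives

$$(9)\qquad J\subset I(\bar x),\qquad g_i(\bar x)\leqslant0\quad\text{for } i\notin J .$$

By (3), the function

$$(10)\qquad v(x)=-\big[\nabla g_J(x)^T\nabla g_J(x)\big]^{-1}\nabla g_J(x)^T\nabla f(x)$$

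is therefore defined and of class $C^1$ near $\bar x$. Multiplying $W(x^k,C_k)=0$ by $\nabla g_J(x^k)^T$ and using (8), we find for large $k$ that

$$(11)\qquad u_J(x^k)+C_kg_J(x^k)=v(x^k).$$

Hence $v_i(x^k)>0$ for $i\in J$, $i>p$, and the point $x=x^k$ satisfies

$$(12)\qquad \nabla f(x)+\nabla g_J(x)v(x)=0,\qquad g_J(x)=\frac{v(x)-u_J(x)}{C_k}.$$

*The limit of (12).* Letting $k\to\infty$ gives $\nabla f(\bar x)+\nabla g_J(\bar x)v(\bar x)=0$ and $g_J(\bar x)=0$. Together with (9) and the signs of the $v_i$, this says that $\bar x$ is critical, with multiplier $v(\bar x)$ completed by zeros. Consequently

$$\bar x=x^*,\qquad v(x^*)=u^*_J=u_J(x^*),\qquad u^*_i=0\quad\text{for } i\notin J .$$

*The difference quotient of (12).* We have just shown that $x=x^*$ also satisfies (12), for every $k$. Subtract (12) at $x^*$ from (12) at $x^k$, divide by $t_k$, and let $k\to\infty$. The difference quotients of $v-u_J$ are bounded, because this function is differentiable at $x^*$. As $C_k\to\infty$, we obtain

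$$(13)\qquad Hd+\nabla g_J(x^*)\nabla v(x^*)^Td=0,\qquad \nabla g_J(x^*)^Td=0 .$$

Multiplying the first equation by $d^T$ and using the second gives $d^THd=0$. But $\|d\|=1$, and $J=I(x^*)$ by (9) and strict complementarity, since $u^*$ vanishes outside $J$. This contradicts (6). ∎

The proof uses (3) only at points of $S$. Of the function $u$ it uses only boundedness on $S$, differentiability at $x^*$, and the value $u(x^*)=u^*$.

Boundedness is automatic when $u$ is continuous on $S$, as all the functions constructed in [10] are under (3). It is not written in the statement of Theorem 3.1 of [10], but the proof there relies on it in the passage to the limit after formula (18).

Without it the statement is false, because Definition 2.1 does not restrict $u$ away from the critical points. Take $n=m=p=1$, $f(x)=x^2/2$, $g(x)=x$ and $S=[0,1]$. Let $u(x)=-x/(1-x)$ for $1/2<x<1$, and $u(x)=0$ elsewhere. All the other hypotheses hold with $x^*=0$. Yet $W(x,C)=(1+C)x+u(x)$ also vanishes at $x=C/(1+C)$ for every $C>1$.

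**IV. An error bound and the test function.** Strict complementarity entered only at the end of the proof, and the argument tolerates a small residual in (2). This leads to a stronger result.

At a critical point $x^*$, the *critical cone* $T$ consists of the vectors $d$ such that $\nabla g_i(x^*)^Td\leqslant0$ for all $i\in I(x^*)$, with equality when $i\leqslant p$ or $u_i^*>0$. The usual second order sufficient condition is

$$(14)\qquad d^THd>0\quad\text{for all } d\in T,\ d\neq0 .$$

Under strict complementarity it coincides with (6).

THEOREM 4.1. *Let (3) hold, let $S$ be compact, and let $u$ be a Lagrange multiplier function bounded on $S$. Let $K$ be the set of critical points in $S$, and suppose that (14) holds at each of them. Put $\rho(x)=\operatorname{dist}(x,K)$, or $\rho(x)=1$ if $K$ is empty. Then $K$ is finite, and there are $\delta>0$ and $C_S>0$ such that*

$$(15)\qquad \|W(x,C)\|\geqslant\delta\rho(x)\quad\text{for all } x\in S,\ C\geqslant C_S .$$

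Proof. If $K$ is infinite, take distinct points $x^k\in K$ and $C_k=k$. If no constants satisfy (15), take $C_k\geqslant k$ and $x^k\in S$ with $\|W(x^k,C_k)\|<\rho(x^k)/k$; then $x^k\notin K$. In either case

$$\varepsilon_k:=\|W(x^k,C_k)\|\leqslant\rho(x^k)/k\to0 .$$

Pass to a subsequence with $x^k\to\bar x$ and $J(x^k,C_k)=J$. Then (9) holds and (10) defines $v$ as before. Equations (11) and (12) hold at $x^k$ with errors $O(\varepsilon_k)$. These errors vanish in the limit, so $\bar x$ is again critical, with multiplier $v(\bar x)$ completed by zeros, and it satisfies (12) exactly. Call this point $x^*$.

In both cases $t_k=\|x^k-x^*\|>0$ for large $k$, and we may assume that $(x^k-x^*)/t_k\to d$. Since $\rho(x^k)\leqslant t_k$, the errors are $o(t_k)$. The difference quotient therefore gives (13) again, and so $d^THd=0$.

The set $J$ contains every $i$ with $i\leqslant p$ or $u_i^*>0$. For $i\in I(x^*)\setminus J$ we have $g_i(x^*)=u_i(x^*)=0$, and (7) gives

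$$g_i(x^k)\leqslant-u_i(x^k)/C_k=o(t_k).$$

Hence $\nabla g_i(x^*)^Td\leqslant0$ for these $i$. Thus $d$ is a unit vector of $T$, contrary to (14). ∎

Two further results of [10] follow. Define $r(x,C)\in R^m$ by

$$(16)\qquad r_i=g_i(x)\quad(i\leqslant p),\qquad r_i=\max\{g_i(x),-u_i(x)/C\}\quad(i>p).$$

Then $r(x,C)=0$ exactly when the pair $(x,u(x))$ satisfies (5). The test function of [10], adapted there from [7], is

$$t(x,C)=-\|W(x,C)\|^2+\frac1C\|r(x,C)\|^2 .$$

COROLLARY 4.2 (cf. [10], Lemma 4.1). *Under the hypotheses of Theorem 4.1, $t(x,C)\leqslant0$ on $S$ for all large $C$.*

Proof. For $x\in S$, $x^*\in K$ and $C\geqslant1$, the equality $r(x^*,C)=0$ gives

$$\|r(x,C)\|\leqslant\|g(x)-g(x^*)\|+\|u(x)-u(x^*)\|\leqslant\ell\|x-x^*\| .$$

One constant $\ell$ suffices, since $g$ and $u$ are bounded on $S$ and differentiable at the finitely many points of $K$. Thus $\|r\|\leqslant\ell\rho$ on $S$. If $K$ is empty, such a bound holds by boundedness. Now (15) gives $t\leqslant(\ell^2/C-\delta^2)\rho^2\leqslant0$ for large $C$. ∎

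COROLLARY 4.3. *Let (3) hold, let $u$ be a Lagrange multiplier function, and let $x^*$ be a critical point satisfying (6) and strict complementarity. For every sufficiently large $C$, the map $W(\cdot,C)$ is of class $C^1$ near $x^*$ and its derivative $\partial W(x^*,C)$ is invertible.*

Proof. By strict complementarity, $J(x,C)=I(x^*)$ for $x$ near $x^*$, so (8) is of class $C^1$ there.

Take for $S$ a small closed ball about $x^*$ on which $u$ is continuous. If the ball is small enough, every critical point in it has active set $I(x^*)$ and positive multipliers for the active inequalities. By continuity it also satisfies (6), and hence (14). Theorem 4.1 therefore applies. As $K$ is finite, $\rho(x)=\|x-x^*\|$ near $x^*$. Then (15) gives $\|\partial W(x^*,C)y\|\geqslant\delta\|y\|$ for all $y$ and all $C\geqslant C_S$. ∎

Newton's method for a $C^1$ map $\Phi$ converges locally and Q-quadratically to a zero $x^*$ if $\Phi'(x^*)$ is invertible and $\|\Phi'(x)-\Phi'(x^*)\|=O(\|x-x^*\|)$; see [11], Theorem 10.2.2. Theorem 7.1 of [10] assumes the last estimate for $\Phi=W(\cdot,C)$, so it follows from Corollary 4.3.

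**V. A multiplier function for mixed constraints.** For special multiplier functions, Propositions 5.2 and 6.2 of [10] dispense with large $C$ and with second order conditions. They treat equalities and inequalities separately. For completeness we give the mixed case with $C>0$. The argument is a condensed form of the sign argument in [10].

Put $D_i=0$ and $q_i=g_i$ for $i\leqslant p$. Put $D_i=(-g_i)_+^2$ and $q_i=(g_i)_+^2$ for $i>p$. With $D=\operatorname{diag}(D_i)$, $a>0$ and $b\geqslant0$, define

$$(17)\qquad w=\big(\nabla g^T\nabla g+aD\big)^{-1}\big(bq-\nabla g^T\nabla f\big).$$

PROPOSITION 5.1. *Under (3), $w$ is a Lagrange multiplier function. For $u=w$ and any $C>0$, the solutions of (2) are exactly the critical points of (1).*

Proof. We have $D_i(x)>0$ exactly when $i\notin I(x)$. By (3) the matrix inverted in (17) is positive definite, so $w$ is of class $C^1$. At a critical point $q=0$ and $Du^*=0$, and (4) gives $w=u^*$. Hence $w$ is a multiplier function, and every critical point solves (2).

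Conversely, let $x$ solve (2). With $r$ from (16), the equation reads $\nabla f+\nabla g\,(w+Cr)=0$. Multiplying by $(\nabla g\,r)^T$ and using (17), we get

$$C\|\nabla g\,r\|^2+b\sum_{i=1}^m r_iq_i+a\sum_{i\notin I(x)}D_i\,(-r_iw_i)=0 .$$

By (16), each $r_iq_i$ is nonnegative. For $i\notin I(x)$ we have $g_i<0$, so $r_i=\max\{g_i,-w_i/C\}$ has the same sign as $-w_i$. Thus $-r_iw_i>0$ unless $r_i=0$.

All the terms must therefore vanish. So $r_i=0$ outside $I(x)$ and $\nabla g\,r=0$, whence $r=0$ by (3). The pair $(x,w(x))$ then satisfies (4) and (5). ∎
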